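# Static Versus Clairvoyant Data Placement in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The data placement problem of Baev and Rajaraman asks for one fixed assignment of read-only objects to the caches of a metric network. We ask how much is lost by keeping the assignment fixed when requests arrive independently at constant rates. Our benchmark sees all requests in advance and may rearrange the caches at any time. It deletes copies for free and creates them by multicast, at $D$ times the price of an access.

For uniform-length objects and total capacity $K$, we show that the worst-case ratio between the best static placement and this benchmark is $\Theta(1+(\log K)/D)$. If the static caches are enlarged by a factor $1+\varepsilon\le 2$ and rounded up, the ratio is $\Theta(1+\log(2\min\{K,1/\varepsilon\})/D)$. Given the rates, such placements can be found in polynomial time.

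For $m$ objects of arbitrary lengths on $n$ nodes, under arbitrary constraints on the placement and with no extra space, we prove a tight ratio of $O(\log nm)$ for every fixed $D$. This last result is existential: the placement is obtained by freezing the clairvoyant schedule at a suitable moment.

## 1 Introduction

Cooperating caches can be managed in two ways. One can measure how often each node requests each object, compute a placement, and leave it alone. This is the *data placement* problem, for which Baev and Rajaraman [3] gave the first constant-factor approximation. Alternatively, one can keep copying and evicting objects as requests arrive. This is *distributed paging* [2, 5], where an algorithm is compared with a schedule that knows the future.

The static formulation is meant for access patterns that change slowly. Suppose that the pattern never changes. The individual requests are still random, and a clairvoyant schedule can exploit their fluctuations. It can lend out a cache slot during a lull, or deliver an object along one tree to all the nodes that are about to need it. This paper determines how large that advantage can be.

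**Overview of the model.** We keep the network, capacities and read-only objects of [3], and read each demand as the rate of a Poisson process. Successive requests are thus independent and identically distributed. A *schedule* may change its placement at any time. To create copies, it pays $D$ times the length of a forest that joins them to existing copies.

An online policy chooses its placement from past requests, which are independent of the next one. Its expected cost is therefore at least that of the best static placement. Hence the ratio we study is also the best competitive ratio for read-only distributed paging with known request rates.

**Overview of our results.** For uniform-length objects we determine the ratio up to a constant factor, simultaneously in the total capacity $K$, the price $D$, and the augmentation $\varepsilon$. Section 3 gives the lower bound and Section 4 the upper bound. Three consequences are worth noting.

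- Foresight gains only a constant factor when $D\ge\log K$.
- For fixed $D$, it gains only a constant factor over static caches that are larger by any fixed percentage, rounded up.
- For fixed $D$, one extra slot per node makes the ratio logarithmic in the size of the largest cache, however large the network is.

The proof averages the clairvoyant schedule over time and rounds the result. The main difficulty is that one multicast may serve many requests, so requests cannot be charged to separate transfers.

Section 5 treats non-uniform lengths. With exact capacities, this case has no polynomial-time approximation unless P = NP [3], so efficient rounding is unavailable. We show that the clairvoyant schedule itself passes through a placement whose cost is within $O(\log nm)$ of its own, for fixed $D$. The argument never uses the capacity constraints, and so applies to any family of permitted placements.

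**Related work.** The approximation factor of [3] was improved to 10 in [4], to 8 in [13], and recently to $1+2e$ in [9]. These results compare static placements with each other. For adversarial requests, Awerbuch, Bartal and Fiat [2] obtain a polylogarithmic competitive ratio using caches that are larger by a polylogarithmic factor. For one cache with independent requests, distribution-free bounds go back to Franaszek and Wagner [11]. Our lower bounds adapt the coupon-collector arguments for paging in [10, 14].

The closest work concerns the $k$-server problem. Dehghani et al. [8] compare nonadaptive policies with the best online policy. Two recent papers [15, 16] show that, for i.i.d. requests, servers stationed at optimal $k$-median centers are $O(\log k)$-competitive with the offline optimum. The first obtains the ratio $(2+o(1))\log k$.

Servers cannot be duplicated, and on a given sequence this can cost a factor of order $k$. If long round-robin bursts alternate between two distant clusters of $k$ points, then all $k$ servers must cross for each burst, whereas one copy suffices when duplication is allowed. We recover the $O(\log k)$ bound against the stronger benchmark that duplicates, although with a larger constant (Section 4.4).

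Several of our tools are standard. We bound the length of a forest by packing balls, as in [1], and use random requests to find such balls, in the spirit of [12]. The consolidation of demands follows [3, 6]. The greedy choice of heavy balls in Section 5 resembles that of [7].

## 2 Problem definition

There are $n$ nodes with a metric $c$, in which distinct nodes may be at distance zero, and $m$ objects. Write $B(j,r)$ and $B^\circ(j,r)$ for the closed and open balls around $j$. A *placement* stores at least one copy of every object. It is *valid* if the objects at each node $i$ have total length at most $Size(i)$.

Node $j$ requests object $\alpha$ according to a Poisson process of rate $d(j,\alpha)$, and these processes are independent. A request costs $length(\alpha)$ times the distance to the nearest copy. Let $\mathrm{STAT}$ be the least expected cost per unit time of a valid placement. This is the optimum considered in [3].

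A *schedule* is a piecewise constant sequence of valid placements $P_t$. At each change it chooses, for each object $\alpha$, a set $F$ of node pairs, called *edges*, that connects every new location of $\alpha$ to an old one. It pays $D\cdot length(\alpha)\sum_{e\in F}c(e)$, where $D>0$. Intermediate nodes need no storage. A change made at the time of a request takes effect before the request is served.

Let $\mathrm{opt}(T)$ be the least total cost of a schedule for the realized requests in $[0,T)$, with the initial placement free. Define
$$\mathrm{DYN}=\liminf_{T\to\infty}\mathbf E[\mathrm{opt}(T)]/T .$$
Clearly $\mathrm{DYN}\le\mathrm{STAT}$.

In the *uniform-length* case all lengths are 1, the capacities are integers, and $K=\sum_i Size(i)$. For $\varepsilon\in[0,1]$, let $\mathrm{STAT}_\varepsilon$ be the static optimum with capacities $\lceil(1+\varepsilon)Size(i)\rceil$. The benchmark $\mathrm{DYN}$ always uses the original capacities. With $1/0=\infty$, put
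$$\Lambda=\ln\bigl(2\min\{K,1/\varepsilon\}\bigr).$$

A random schedule on the whole time axis is *stationary* if its joint law with the requests is invariant under time shifts. The *rate* of a quantity is its expected amount per unit time. By Fubini's theorem, a charging argument that commutes with time shifts gives the corresponding inequality between rates. For object $\alpha$, let $A_\alpha$ be the rate of access distance and $M_\alpha$ the rate of edge length.

LEMMA 2.1. *For every $\gamma>0$ there is a stationary schedule with $\sum_\alpha length(\alpha)(A_\alpha+DM_\alpha)\le\mathrm{DYN}+\gamma$.*

**Proof:** Cut time into blocks of length $T$ with a uniformly random offset, and use an optimal schedule in each block. Switching between blocks costs at most a constant $c_0$ independent of $T$. The cost rate is at most $(\mathbf E[\mathrm{opt}(T)]+c_0)/T$, so a suitable large $T$ suffices. ■

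When the object is fixed, we write $d_j$, $A$ and $M$, and let $d(U)=\sum_{j\in U}d_j$. We write $h_t(j)$ for the distance from $j$ to the nearest copy at time $t$.

LEMMA 2.2. *If a change lowers $\min\{s,h(j)\}$ by $\Delta$, then its edges with an endpoint in $B^\circ(j,s)$ have total length at least $\Delta$. Hence, if $h_u(j)\ge s$ and $t\ge u$, then $s$ is at most $h_t(j)$ plus the length of all such edges used during $(u,t]$.*

**Proof:** Let $g$ be the old value of $\min\{s,h(j)\}$. Walk along the edges from the nearest new copy towards an old copy, and stop at the first node whose distance from $j$ is at least $g$. Each edge traversed starts in $B^\circ(j,s)$, and the distance from $j$ has grown by at least $\Delta$. Summing over changes gives the second claim. ■

## 3 Lower bounds

THEOREM 1. *For all $K\ge4$, $\varepsilon\in[0,1]$ and $D>0$, there is a uniform-length instance with two nodes and total capacity at most $K$ in which $\mathrm{STAT}_\varepsilon>0$ and $\mathrm{STAT}_\varepsilon=\Omega(1+\Lambda/D)\cdot\mathrm{DYN}$.*

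**Proof:** Put $b=\lfloor K/4\rfloor$, $g=\lceil\varepsilon b\rceil$, $w=\max\{1,2g\}$ and $m=b+w$. A client of capacity $b$ requests each of $m$ objects at rate 1. A second node, at distance 1, has capacity $m$ and no demand. The total capacity is $2b+w\le K$. We have $\mathrm{STAT}_\varepsilon=w-g\ge w/2$ and $\mathrm{DYN}\le\mathrm{STAT}=w$.

Divide the requests greedily into phases, each containing $b$ distinct objects. At the start of a phase, load its objects into the client's cache. At most $w$ of them are missing, so a phase costs at most $Dw$. The durations of the phases are i.i.d. with mean
$$\frac1{m-1}+\dots+\frac1w\ \ge\ \ln\frac mw .$$
By the renewal theorem, $\mathrm{DYN}\le Dw/\ln(m/w)$. Since $w\le2\varepsilon b+2$ and $b\ge K/8$, we have $m/w\ge1+\min\{K,1/\varepsilon\}/32$. Thus $\ln(m/w)=\Omega(\Lambda)$, and the two bounds on $\mathrm{DYN}$ give the claim. ■

Without augmentation, the logarithm also appears when every cache is small. Take $n\ge 2$ nodes of capacity 1 at mutual distance 1. Each requests $\alpha$ at rate 1, and a second object $\beta$ has no demand but must be stored. Then $\mathrm{STAT}=1$.

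Whenever the node holding $\beta$ is about to issue a request, let it swap contents with the node, among the others, whose next request comes last. A swap costs $2D$, and the mean time between swaps is $1+\frac12+\dots+\frac1{n-1}\ge\ln n$. Hence $\mathrm{DYN}\le2D/\ln n$.

## 4 A tight upper bound for uniform-length objects

Fix a stationary schedule, and let $y(i,\alpha)$ be the probability that node $i$ holds $\alpha$ at time 0. Then $y$ respects the capacities and gives every object total mass at least 1. We turn $y$ into a static placement in four steps.

1. We show that, on average, a request has a constant amount of $y$-mass nearby.
2. We consolidate the demands at centers that have disjoint balls of constant mass.
3. We show that a ball around a center can be empty for a noticeable fraction of the time only if the schedule pays for it. The remaining deficits are small, and we remove them by scaling $y$ up slightly.
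4. We round the scaled vector.

THEOREM 2. *For every uniform-length instance, every $\varepsilon\in[0,1]$ and every $D>0$,*
$$\mathrm{STAT}_\varepsilon=O(1+\Lambda/D)\cdot\mathrm{DYN}.$$
*Given the demands, a placement meeting this bound can be computed in polynomial time.*

Sections 4.1 through 4.3 concern a single object. For a nonnegative vector $z$ on the nodes with total mass at least 1, define
$$C_j(z)=\int_0^\infty\bigl(1-z(B(j,r))\bigr)^+dr .$$
This is the least cost of bringing one unit to $j$ while taking at most $z(i)$ from each node $i$. It is the access cost in the linear relaxation of [3], and it satisfies $C_j(z)\le C_v(z)+c(j,v)$.

**4.1 Typical distances.** Let $r_j$ be the least $r\ge0$ with $y(B(j,r))\ge1/12$. Note that $|r_j-r_{j'}|\le c(j,j')$. Put $S=\sum_jd_jr_j$.

LEMMA 4.1. $S\le20A+40M$.

**Proof:** Consider only requesting nodes $j$ with $d_jr_j>0$, and let $U_j=B^\circ(j,r_j/5)$. Call $j$ and $j'$ *neighbors* if $U_j$ meets $U_{j'}$. Each node is its own neighbor. Neighbors satisfy $c(j,j')<(r_j+r_{j'})/5$, and therefore
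$$r_j<\tfrac32r_{j'}\qquad\text{and}\qquad U_j\subseteq B^\circ(j',r_{j'}).\tag{4.1}$$

Let $\rho_j$ be the total demand of the neighbors of $j$, and let $\tau_j=1/(2\rho_j)$. A request by $j$ at time $t$ is *isolated* if no neighbor of $j$ issues a request during $[t-\tau_j,t)$. Give it the weight $r_j$ and the *box* $U_j\times[t-\tau_j,t]$. The weight of isolated requests has rate $e^{-1/2}S\ge S/2$. Their boxes are almost surely disjoint, because if two boxes met, the later request would not be isolated.

First consider the isolated requests for which $U_j$ contains no copy at some time in the box. By Lemma 2.2, $r_j/5$ is at most the access distance of the request plus the length of the edges with an endpoint in its box. An edge has two endpoints, so the weight of these requests has rate at most $5(A+2M)$.

For the other isolated requests, $U_j$ contains a copy throughout the box. Let $\lambda_i=\max\{r_j/\tau_j:i\in U_j\}$, or 0 if there is no such $j$. Imagine that node $i$ collects rent $\lambda_i$ per unit time while it holds a copy. The rent collected within the box is at least $r_j$. Hence the weight of these requests has rate at most $\sum_i\lambda_iy(i)$. Applying (4.1) to the node $j$ that defines $\lambda_i$ gives
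$$\lambda_i=2\rho_jr_j\le3\sum_{j':\,c(i,j')<r_{j'}}d_{j'}r_{j'} .$$
Since $y(B^\circ(j',r_{j'}))<1/12$, we obtain $\sum_i\lambda_iy(i)\le S/4$.

Altogether $S/2\le5(A+2M)+S/4$. ■

**4.2 Choosing centers.** Scan the nodes of positive demand in nondecreasing order of $r_j$. If $B(j,r_j)$ meets $B(v,r_v)$ for an earlier center $v$, attach $j$ to one such $v$. Otherwise make $j$ a center and attach it to itself. The balls $B(v,r_v)$ of the centers are disjoint. If $j$ is attached to $v$, then $r_v\le r_j$ and $c(j,v)\le2r_j$.

For a center $v$ and a radius $r$, call $j$ *inner* if it is attached to $v$ and $2r_j\le r$. Let $p_v(r)$ be the total demand of the inner nodes. Let $R_v$ be the least $r\ge0$ with $y(B(v,r))\ge1$.

Fix $\eta\in(0,1]$, and set
$$z(i)=\min\{1,(1+\eta)y(i)\},\qquad \varphi_v(r)=\bigl(1-z(B(v,r))\bigr)^+ .$$

LEMMA 4.2. $\displaystyle\sum_jd_jC_j(z)\le8S+3\sum_v\int_0^{R_v/3}p_v(r)\varphi_v(r)\,dr$.

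**Proof:** The function $\varphi_v$ is nonincreasing, is at most 1, and vanishes from $R_v$ on. For $j$ attached to $v$ we thus have
$$C_j(z)\le2r_j+3\int_0^{R_v/3}\varphi_v(r)\,dr .$$
The radii $r<2r_j$ contribute at most $6r_j$ to the second term, and at all other radii $j$ is inner. Multiply by $d_j$ and sum. ■

**4.3 Charging for empty balls.** Call a ball *empty* when it contains no copy. Let $a_v(r)$ be the rate of requests issued by inner nodes while $B(v,r)$ is empty. Let $f_v(r)$ be the rate of changes that turn $B(v,r)$ from empty to nonempty.

LEMMA 4.3. $p_v(r)\varphi_v(r)\le4a_v(r)+16\ln(4/\eta)\,f_v(r)$.

**Proof:** Drop $v$ and $r$ from the notation, and assume $p>0$. Let $\mu$ be the probability that $B$ is empty at time 0. Then $y(B)\ge1-\mu$, so $\varphi\le\mu$. If $\mu\le\eta/2$, then $(1+\eta)y(B)\ge1$ and $\varphi=0$. We may therefore assume $\mu>\eta/2$.

Let $\tau=8\ln(4/\eta)/p$. If $B$ is empty at time 0, then one of the following happens during $(0,\tau]$.

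- The ball becomes nonempty. This has probability at most $f\tau$.
- The inner nodes issue fewer than $p\tau/2$ requests. By the Chernoff bound, this has probability at most $e^{-p\tau/8}=\eta/4<\mu/2$.
- The inner nodes issue at least $p\tau/2$ requests while $B$ is empty. By Markov's inequality, this has probability at most $2a/p$.

Hence $\mu/2\le f\tau+2a/p$. Multiplying by $2p$ proves the lemma. ■

Call a center $v$ *active* if $p_v(r)>0$ for some $r<R_v/3$. Only active centers contribute to the sum in Lemma 4.2, and they satisfy $r_v<R_v/6$.

LEMMA 4.4. $\displaystyle\sum_v\int_0^\infty a_v(r)\,dr\le A$ *and* $\displaystyle\sum_{v\text{ active}}\int_0^{R_v/3}f_v(r)\,dr\le24M$.

**Proof:** Suppose $j$ is attached to $v$. A request by $j$ at time $t$ is counted only at $v$, and only for radii with
$$c(j,v)\le r<h_t(v)\le c(j,v)+h_t(j).$$
These radii have measure at most $h_t(j)$, which gives the first bound.

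A change contributes to the integral for $v$ exactly the amount by which it lowers $\min\{R_v/3,h(v)\}$. By Lemma 2.2, it suffices to show that each node lies in $B^\circ(v,R_v/3)$ for at most 12 active centers $v$.

Among the active centers with this property, let $u$ have the largest $R_u$. Each of their balls $B(v,r_v)$ lies within distance $R_u/3+R_u/3+R_u/6<R_u$ of $u$. The union of these balls therefore has $y$-mass less than 1. They are disjoint and each has mass at least $1/12$, so there are fewer than 12. ■

Lemmas 4.1 through 4.4 combine to give
$$\sum_jd_jC_j(z)\le172A+1400\ln(4/\eta)\,M.\tag{4.2}$$

**4.4 Rounding.** We use the following theorem of Baev, Rajaraman and Swamy [4]. Consider a uniform-length instance in which storing $\alpha$ at $i$ carries an additional nonnegative charge. A polynomial-time algorithm finds a valid placement whose access cost plus storage charges is at most 10 times the optimum of the linear relaxation. The relaxation ranges over $z(i,\alpha)\in[0,1]$ with $\sum_\alpha z(i,\alpha)\le Size(i)$ and $\sum_iz(i,\alpha)\ge1$.

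**Proof of Theorem 2:** Take the schedule of Lemma 2.1, and form $z$ for every object. By (4.2), the total fractional access cost is
$$C=O\bigl(1+\ln(4/\eta)/D\bigr)(\mathrm{DYN}+\gamma).$$

If $\varepsilon\ge1/K$, choose $\eta=\varepsilon$. Then $z$ respects the enlarged capacities, so $\mathrm{STAT}_\varepsilon\le10C$.

Otherwise choose $\eta=1/(40K)$, and let $Q>20C$. Give each node a twin at distance zero, with capacity 1 and storage charge $Q$. Keep $y$ at the original nodes, which have no charge, and put $z-y$ on the twins. The twins receive total mass at most $\eta K=1/40$. This is a feasible fractional solution of cost at most $C+Q/40$.

Some integral solution therefore costs at most $10C+Q/4<Q$. It cannot use a twin, so it is valid for the original capacities. Letting $Q$ decrease to $20C$ gives $\mathrm{STAT}_\varepsilon\le\mathrm{STAT}\le15C$.

In both cases $\ln(4/\eta)=O(\Lambda)$, and we let $\gamma\to0$. To compute a placement, run the algorithm of [4] on the given demands with the capacities that define $\mathrm{STAT}_\varepsilon$. The schedule is needed only in the analysis. ■

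Taking $\varepsilon=1/\max_iSize(i)$ gives the claim in Section 1 about one extra slot per node.

Inequality (4.2) holds for every stationary schedule, including one that keeps at most $k$ copies of a single object. In that setting, apply the argument with twins using Swamy's factor-8 rounding of the relaxation for matroid median with opening costs [13]. For $D=1$, it shows that the optimal $k$-median cost is $O(\log 2k)\cdot\mathrm{DYN}$. Every offline $k$-server solution yields such a schedule at no greater cost. This recovers the order of the bounds in [15, 16].

## 5 Non-uniform lengths and arbitrary constraints

We now allow arbitrary object lengths and let the valid placements be any nonempty family of placements. The family may encode exact capacities, limits on the number of replicas, or rules about which objects may share a node. Both $\mathrm{STAT}$ and $\mathrm{DYN}$ are defined over this family, and Lemmas 2.1 and 2.2 still hold.

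THEOREM 3. *For arbitrary object lengths, any nonempty family of valid placements and every $D>0$,*
$$\mathrm{STAT}=O\bigl((1+1/D)\log(2nm)\bigr)\cdot\mathrm{DYN}.$$

For fixed $D$, the examples of Section 3 with $\varepsilon=0$ show that neither $\log m$ nor $\log n$ can be improved.

We prove that a typical placement of the schedule is good. If a node is far from every copy at time $t$, we charge this distance to the transfers that serve a later request nearby. The work lies in showing that no transfer is charged too heavily, even when all distance scales are counted together.

Fix a stationary schedule and put $\delta=1/(2nm)$. Until the proof of the theorem, fix an object as well. In this section, let $R_j$ be the least $r\ge0$ with $\Pr[h_0(j)>r]\le\delta$. Then
$$|R_j-R_{j'}|\le c(j,j')\qquad\text{and}\qquad\Pr[h_0(j)\ge R_j]>\delta .$$
Define $\bar h_t(j)=\min\{h_t(j),R_j\}$.

**5.1 Grouping the nodes.** A *scale* is an integer power of 7. For a scale $s$, let $\rho_s(x)=d(B(x,s))$. Scan all nodes in nonincreasing order of $\rho_s$, and make a node an *anchor* unless an earlier anchor lies within distance $4s$.

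For each node $j$, take a node $v\in B(j,s)$ that maximizes $\rho_s$. Assign $j$ to an anchor $a$ with $c(v,a)\le4s$ and $\rho_s(a)\ge\rho_s(v)$. Then
$$c(j,a)\le5s,\qquad \rho_s(a)\ge\rho_s(x)\ \text{ for all }x\in B(j,s).\tag{5.1}$$
The *group* $W_s(a)$ consists of $B(a,s)$ together with the nodes assigned to $a$. Its diameter is at most $10s$.

A scale $s$ is *relevant* to a node $x$ if $\delta R_x/95\le s\le R_x$. At most $L=1+\log_7(95/\delta)$ scales are relevant to $x$. A pair $(s,a)$ is *pending* at $(x,t)$ if $s$ is relevant to $x$ and the first request from $W_s(a)$ after time $t$ is issued in $B(x,s)$.

Let $V(\tau)$ be the union of the groups of those pending pairs whose group issued no request during $(t-\tau,t]$. The *backlog* at $(x,t)$ is
$$Z(x,t)=\int_0^\infty d(V(\tau))\,d\tau .$$

**5.2 Bounding the backlog.** Put $\beta=\ln(6n/\delta)$ and $Z^*=46L+8\beta$. Note that $Z^*=O(\log(2nm))$.

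LEMMA 5.1. *For every node $x$, $\Pr[Z(x,0)>Z^*]\le\delta/(2n)$.*

**Proof:** Let $q$ be the number of pending pairs. These pairs are determined by the requests after time 0. Condition on those requests, and reveal the earlier ones backwards in time. The set $V$ stays fixed until it issues a request. The wait adds an exponential variable of mean 1 to $Z$, and the request eliminates at least one pair. Thus $Z$ is dominated by a sum of $q$ independent such variables, and
$$\mathbf E\bigl[e^{Z/2}2^{-q}\bigr]\le1.\tag{5.2}$$

We next bound $q$. Anchors of scale $s$ are more than $4s$ apart, so at most one of the balls $B(a,s)$ meets $B(x,s)$. Call an anchor *remote* if its ball misses $B(x,s)$ but its group does not. By (5.1), a remote anchor satisfies
$$\rho_s(a)\ge\rho_s(x)\qquad\text{and}\qquad B(a,s)\subseteq B(x,7s)\setminus B(x,s).\tag{5.3}$$

Let $s_1<s_2<\cdots$ be the relevant scales that have a remote anchor and satisfy $\rho_s(x)>0$. Write $B_k=B(x,s_k)$ and $\nu_k=d(B_k)$. By (5.3), $\nu_{k+1}\ge2\nu_k$.

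For a remote anchor $a$ of scale $s_k$, let $t_a$ be the first positive time at which $W_{s_k}(a)\cap B_k$ issues a request. Let $q_k$ count the remote anchors for which $B(a,s_k)$ issues no request in $(0,t_a)$. Every pending pair with a remote anchor is counted, so $q\le L+\sum_kq_k$.

The sets $W_{s_k}(a)\cap B_k$ of distinct remote anchors are disjoint. Their balls are disjoint as well, and lie outside $B_k$. Given the requests from $B_k$, the variable $q_k$ is therefore a sum of independent indicators. By (5.3), its conditional mean is at most
$$Y_k=\sum e^{-\nu_kt},$$
where the sum runs over the times $t>0$ of requests from $B_k$. Hence the conditional expectation of $2^{q_k}$ is at most $e^{Y_k}$.

The requests from $B_k$ determine $Y_1,\dots,Y_k$ and, by (5.3), also $q_1,\dots,q_{k-1}$. Conditioning successively, from the largest scale down, gives
$$\mathbf E\Bigl[2^{\sum_kq_k}\,e^{-\sum_kY_k}\Bigr]\le1.\tag{5.4}$$

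Finally we bound $\sum_kY_k$. Let $B_0=\emptyset$. A request from $B_k\setminus B_{k-1}$ at time $t$ adds at most $\omega(\nu_kt)$ to this sum, where $\omega(u)=\sum_{i\ge0}e^{-2^iu}$. We have $\omega(u)\le2e^{-u}$ for $u\ge1$, and $\omega(u)\le2+\log_2(1/u)$ for $u\le1$. Consequently
$$\int_0^\infty\bigl(e^{\omega(u)/2}-1\bigr)du\le\int_0^1\bigl(e\,u^{-3/4}-1\bigr)du+\int_1^\infty2e^{-u}du<11 .$$
The set $B_k\setminus B_{k-1}$ has demand at most $\nu_k$. The exponential formula for Poisson processes now gives
$$\mathbf E\Bigl[e^{\sum_kY_k/2}\Bigr]\le\exp\Bigl(\sum_k\nu_k\int_0^\infty\bigl(e^{\omega(\nu_kt)/2}-1\bigr)dt\Bigr)\le e^{11L}.\tag{5.5}$$

Apply Markov's inequality to (5.5), (5.4) and (5.2). Except with probability $3e^{-\beta}=\delta/(2n)$, we obtain in turn
$$\sum_kY_k\le22L+2\beta,\qquad q\ln2\le23L+3\beta,\qquad Z\le46L+8\beta.\qquad■$$

**5.3 Freezing the schedule.** Call a time $t$ *calm* if $Z(x,t)\le Z^*$ for all nodes $x$. By Lemma 5.1, time 0 is calm with probability at least $1-\delta/2$.

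LEMMA 5.2. $\mathbf E\bigl[\sum_jd_j\bar h_0(j)\bigr]\le336\,Z^*(A+2M)$.

**Proof:** Call $(j,t)$ a *probe* if $d_jR_j>0$, the time $t$ is calm, and $\bar h_t(j)\ge\delta R_j$. We measure sets of probes by $d_j\,dt$. Let
$$X=\mathbf E\Bigl[\sum_{j:\ (j,0)\text{ is a probe}}d_j\bar h_0(j)\Bigr].$$
For each $j$, the probability that time 0 is calm and $\bar h_0(j)=R_j$ is at least $\delta/2$. Hence $X\ge\frac\delta2\sum_jd_jR_j$. The pairs that are not probes contribute at most $(\delta+\frac\delta2)\sum_jd_jR_j\le3X$ to the expectation in the lemma. It remains to show that $X\le84Z^*(A+2M)$.

Give the probe $(j,t)$ the scale $s$ for which $12s\le\bar h_t(j)<84s$, and let $a$ be the anchor of $j$ at that scale. The *target* of the probe is the first request from $W_s(a)$ after time $t$. Suppose it is issued by $j'$ at time $t'$. Since $c(j,j')\le10s$, we have $h_t(j')\ge s$.

Regard each access as an edge whose length is the access distance and whose only endpoint is the requesting node. Say that the probe *covers* $(x,u)$ if $x\in B^\circ(j',s)$ and $t<u\le t'$. By Lemma 2.2, $s$ is at most the total length of the edges that have a covered endpoint at the time of their use. It therefore suffices to prove that the probes covering any given $(x,u)$ have measure at most $Z^*$.

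A probe $(j,t)$ of scale $s$ that covers $(x,u)$ satisfies $c(j,x)\le11s$ and $12s\le R_j<84s/\delta$. Thus $s\le R_x\le95s/\delta$, and $s$ is relevant to $x$.

Fix one covering probe, with time $t$. Consider any covering probe $(j_0,t_0)$ with $t_0\le t$, and let $s_0$ and $a_0$ be its scale and anchor. Its target is issued in $B(x,s_0)$, at a time no earlier than $u>t$. So $(s_0,a_0)$ is pending at $(x,t)$, and its group issued no request in $(t_0,t]$. That is, $j_0\in V(t-t_0)$ in the definition of $Z(x,t)$.

The covering probes up to time $t$ therefore have measure at most $Z(x,t)$. This is at most $Z^*$ because $t$ is calm. Letting $t$ approach the supremum of the times of the covering probes finishes the proof. ■

**Proof of Theorem 3:** Take the schedule of Lemma 2.1. With probability at least $1-nm\delta=1/2$, we have $h_0(j)=\bar h_0(j)$ for every node and every object. Condition on this event and apply Lemma 5.2 to each object. The expected static cost of $P_0$ is then at most
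$$672\,Z^*\sum_\alpha length(\alpha)(A_\alpha+2M_\alpha)=O\bigl((1+1/D)\log(2nm)\bigr)(\mathrm{DYN}+\gamma).$$
The placement $P_0$ is always valid, so this bounds $\mathrm{STAT}$. Let $\gamma\to0$. ■

Theorem 3 does not say how to find the placement. For ordinary capacities, it can be combined with the algorithm of [3] for non-uniform lengths. This gives, in polynomial time, a placement with the same asymptotic guarantee that exceeds each capacity by at most the length of the largest object.

## 6 Concluding remarks

We have not optimized the constants, and the leading constant in Theorem 2 remains open. We also do not know whether the factor in Theorem 3 can be lowered to $O(1+\log(2nm)/D)$ when $D$ is large. Both proofs depend on the request rates being constant. It would be interesting to know how well a schedule planned from time-varying demand forecasts can compete with one that sees the requests themselves.
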